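# Generic identification of multivariate latent-variable models from one polynomial restriction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study models with $M$ discrete latent variables, each taking a known number $K$ of values and each measured only once. The measurements are conditionally independent, and their distributions are unrestricted apart from linear independence. The moments of an outcome given the latent variables are known to lie in an irreducible algebraic set. We prove that, for $M\ge3$, the model is generically identified whenever this set is not an affine subspace. One nonlinear equation is therefore enough, however large $K$ is. In particular, a binary outcome and a binary instrument generically identify three or more misclassified $K$-valued regressors. This fails with two regressors, where a third value of either the outcome or the instrument suffices. In nonstationary hidden Markov models of order $r\ge3$, we show that $r+2$ periods are necessary, and generically sufficient, to identify the measurement distributions of all periods but the first and last. Under standard regularity conditions, a two-step weighting estimator is root-$N$ asymptotically normal at generic parameter values.

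JEL codes: C14, C26, C33, C38

Keywords: Latent variable models, misclassification, instrumental variables, hidden Markov models, generic identification

## 1 Introduction

Economic data often contain several variables that are observed with error. A survey may misreport schooling, health and employment status at once. In a panel, the state of a worker may be mismeasured in every wave, and differently so from one wave to the next. Usually there is only one measurement of each variable.

Nonparametric identification in such problems typically rests on the uniqueness of a three-way decomposition (Kruskal, 1977; Allman et al., 2009). Mahajan (2006), Lewbel (2007) and Hu (2008) combine the measurement of a misclassified regressor with an outcome and an instrument. Bonhomme, Jochmans and Robin (2017; BJR hereafter) give a two-step estimator in which one of the three variables may be binary, and apply it to nonstationary hidden Markov models. The other two variables need as many support points as there are latent types. With $M$ latent variables there are $K^M$ types, so this requirement soon becomes prohibitive.

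In this paper we show that the requirement disappears once there are three latent variables. We also show that conditional independence between an outcome and an instrument is only one of many restrictions that will do. Suppose that some conditional moments of an outcome lie in a known irreducible algebraic set. If $M\ge3$ and this set is not affine, the joint distribution of all latent and observed variables is generically identified up to labeling (Theorem 1). The restriction may be a zero conditional covariance, a zero conditional skewness, or the equality of a mean and a variance. Affine restrictions do not identify the model.

The threshold of three is sharp. For two misclassified regressors, we show that generic identification requires the outcome or the instrument to have three values, and that this suffices for every $K$ (Theorem 2). We then find the shortest panel that identifies the interior measurement distributions of a hidden Markov model of order $r\ge3$ (Theorem 3). It has $r+2$ periods. With $K$-valued outcomes, stacking states to meet the rank condition of BJR takes $2r+1$.

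A count suggests why additional latent variables help. Once the linear spans of the measurement distributions are known, $MK(K-1)$ parameters remain, and a single restriction provides $K^M$ equations. The count does not prove uniqueness, because the equations may be dependent or have distant solutions. We show that a second solution would place a large, highly structured subspace inside the tangent space of the model. We rule this out by concentrating all conditional moments near one point, where every nonlinear restriction looks like a parabola.

For a single latent variable, the closest results concern decompositions with one full-rank factor. De Lathauwer (2006) allows the other two variables to have fewer support points than there are types. If they have $L$ and $D$ values, generic uniqueness holds for up to $(L-1)(D-1)$ types (Bocci et al., 2014). General algebraic restrictions are covered by the trisecant lemma (see Chiantini and Ciliberto, 2002) and, algorithmically, by Johnston et al. (2023). In these results the number of restrictions must grow with the number of types. Chen et al. (2008) use restrictions on higher moments of the outcome in place of an instrument, for one binary regressor.

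Results for several latent variables have relied on a tree structure (Chang, 1996; Casanellas et al., 2021), on first-order dynamics (Hu and Shum, 2012; Higgins and Jochmans, 2022), or on repeated measurements of each variable (Gu, 2022). Relative to this work, Theorem 1 imposes no structure on the latent distribution, uses one measurement per variable, and needs one equation. The idea of comparing the tangent spaces of two decompositions comes from the study of secant varieties (Chiantini and Ciliberto, 2002; Chiantini and Ottaviani, 2012). The weighting step of our estimator is that of BJR.

Section 2 sets out the model. Section 3 contains the main result and the estimator. Section 4 treats two latent variables and regime-switching models. Proofs are in the Appendix.

## 2 Framework and examples

Let $X=(X_1,\dots,X_M)$ be a latent vector with values in $\mathcal X=\{1,\dots,K\}^M$, where $K\ge2$ is known, and let $\pi(x)=\Pr(X=x)$. We observe measurements $Y_1,\dots,Y_M$ and an outcome $W$. Each may be discrete, continuous or vector-valued.

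**Assumption 1 (Measurements).** *Given $X$, the variables $Y_1,\dots,Y_M,W$ are independent, and the distribution of $Y_m$ depends on $X_m$ only.*

Write $F_{km}$ for the distribution of $Y_m$ given $X_m=k$.

**Assumption 2 (Rank).** *For each $m$, the distributions $F_{1m},\dots,F_{Km}$ are linearly independent.*

Let $\Phi$ be a known vector of $n$ integrable functions, the first of which equals one, and let $z(x)=\mathbb E[\Phi(W)\mid X=x]$.

**Assumption 3 (Restriction).** *For all $x$, $z(x)$ belongs to a known irreducible algebraic set $\mathcal Z\subset\{z\in\mathbb R^n:z_1=1\}$.*

An algebraic set is the solution set of a system of polynomial equations. It is irreducible if it is not a union of two smaller algebraic sets.

**Example 1 (Misclassified regressors).** Let $W=(U,V)$ consist of a response with $L\ge2$ values and an instrument with $D\ge2$ values, independent given $X$. The $L\times D$ table of their conditional probabilities then has rank one. For $L=D=2$ this is a single quadratic equation.

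**Example 2 (Shape restrictions).** Let $W$ be scalar, with conditional moments $\mu_1,\mu_2,\mu_3$. A regression error without skewness gives $\mu_3=3\mu_1\mu_2-2\mu_1^3$, under any form of heteroskedasticity. An equidispersed count gives $\mu_2=\mu_1+\mu_1^2$. Neither restriction involves an instrument.

We say that the model is *identified* at a given structure if every structure that satisfies Assumptions 1 and 3, and yields the same distribution of $(Y,W)$, has the same distribution of $(X,Y,W)$ after the values of each $X_m$ are relabeled. A property is *generic* if it holds for all $(\pi,z)$ outside a proper algebraic subset of the parameter space.

## 3 Two-step estimation

### 3.1 Identification

**Theorem 1.** *Let $M\ge3$ and $K\ge2$, and let Assumptions 1–3 hold.*

1. *If $\mathcal Z$ is not an affine subspace, the model is identified for generic $(\pi,z)$. The exceptional set does not depend on the $F_{km}$.*
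2. *If $\mathcal Z$ is an affine subspace, $W$ has finite support, and all $\Pr(X=x,W=w)$ are positive, then $(F_{1m},\dots,F_{Km})$ is not identified for any $m$.*

Some exceptional set is unavoidable in part 1. For instance, the restriction is uninformative when $W$ is independent of $X$. We do not describe this set explicitly, so the theorem makes no claim about lower-dimensional submodels, such as those with an additive regression function.

The theorem rests on an algebraic result. A $K\times K$ matrix is *monomial* if it is a permutation matrix times an invertible diagonal matrix. A tuple $g=(g_1,\dots,g_M)$ of invertible $K\times K$ matrices acts on arrays $p:\mathcal X\to\mathbb C^n$ by

$$(gp)(y)=\sum_{x\in\mathcal X}\gamma_x(y)\,p(x),\qquad \gamma_x(y)=\prod_{m=1}^M g_m(y_m,x_m).$$

We call $g$ monomial if every $g_m$ is. Write $Z^{\mathcal X}$ for the arrays with all entries in $Z$.

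**Proposition 1.** *Let $M\ge3$, and let $Z\subset\mathbb C^n$ be an irreducible algebraic cone that is not a linear subspace. For $p$ outside a proper algebraic subset of $Z^{\mathcal X}$, the inclusion $gp\in Z^{\mathcal X}$ implies that $g$ is monomial.*

In the application $p(x)=\pi(x)z(x)$, and $g$ is the change of basis between two candidate sets of measurement distributions.

### 3.2 Estimation

We have an iid sample of size $N$, with sample mean $\widehat{\mathbb E}$. Let $\Psi$ be a vector of functions, the first equal to one, such that each matrix

$$C_m=\big(\mathbb E[\Psi(Y_m)\mid X_m=1],\dots,\mathbb E[\Psi(Y_m)\mid X_m=K]\big)$$

has rank $K$. Such functions exist by Assumption 2, and they may vary with $m$.

**Step 1: Weights.** Let $e_k$ be the $k$th unit vector. By Assumption 1,

$$\mathbb E[\Psi(Y_1)\otimes\cdots\otimes\Psi(Y_M)\otimes\Phi(W)]=\sum_x\pi(x)\,C_1e_{x_1}\otimes\cdots\otimes C_Me_{x_M}\otimes z(x).\tag{3.1}$$

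We minimize the Euclidean distance between the right-hand side and the sample analog of the left-hand side. The minimization is over a compact set of $(C,\pi,z)$ in which each $C_m$ has a first row of ones, $\pi$ is a probability vector, and $z(x)\in\mathcal Z$. We then set $\widehat\tau_m(y)=\widehat C_m^+\Psi(y)$, where $+$ denotes the pseudo-inverse. The population weights satisfy $\mathbb E[\tau_m(Y_m)\mid X_m=k]=e_k$.

**Step 2: Averaging.** Let $\Pi_{lm}$ be the matrix with entries $\Pr(X_l=j,X_m=k)$, for $l\ne m$. For a function $\varphi$, we estimate $\mathbb E[\varphi(W)\mid X=x]$ and $\mathbb E[\varphi(Y_m)\mid X_m=k]$ by

$$\frac{\widehat{\mathbb E}\big[\varphi(W)\prod_m e_{x_m}'\widehat\tau_m(Y_m)\big]}{\widehat\pi(x)}
\qquad\text{and}\qquad
e_k'\widehat\Pi_{lm}^{-1}\,\widehat{\mathbb E}\big[\widehat\tau_l(Y_l)\varphi(Y_m)\big].\tag{3.2}$$

**Proposition 2.** *Let the conditions of Theorem 1.1 hold. Suppose that the compact set contains a neighborhood of the true value in the parameter space, and that the products of functions averaged in (3.1) and (3.2) have finite variances. For generic $(\pi,z)$, and after relabeling, the estimators of both steps are root-$N$ consistent and jointly asymptotically normal.*

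The first step is a nonconvex problem. Unlike joint diagonalization in BJR, it is not known to have a fast algorithm.

## 4 Extensions

### 4.1 Two latent variables

For $M\ge3$, Theorem 1 covers Example 1 for all $L,D\ge2$. For $M=1$, counting parameters shows that $(L-1)(D-1)\ge K-1$ is needed. The next result settles the remaining case.

**Theorem 2.** *Consider Example 1 with $M=2$ and any $K\ge2$, under Assumptions 1 and 2.*

1. *If $\max(L,D)\ge3$, the model is identified for generic $(\pi,z)$.*
2. *If $L=D=2$, and the measurements have finite support with positive conditional probabilities, the model is unidentified for generic $(\pi,z)$.*

Thus, with a binary instrument, one misclassified regressor requires a response with $K$ values. Two regressors require three values, and three or more regressors require only two.

### 4.2 Regime-switching models

Consider a panel with latent states $X_1,\dots,X_T$ in $\{1,\dots,K\}$. We allow for an unmeasured permanent type $\Theta\in\{1,\dots,G\}$ that affects the dynamics. The hidden Markov model is the case $G=1$. The integers $K$, $G$ and $r$ are known.

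**Assumption 4 (Higher-order regime switching).**

1. *Given $\Theta$, the states follow a Markov chain of order $r$. All type, initial and transition probabilities are positive, and transitions may vary freely over time and across types.*
2. *Given $\Theta$ and all states, $Y_1,\dots,Y_T$ are independent, and $Y_t$ has distribution $F_{kt}$ when $X_t=k$.*
3. *The distributions $F_{1t},\dots,F_{Kt}$ are linearly independent for $1<t<T$. For $t=1,T$ they span a space of dimension at least $G+1$.*

**Theorem 3.** *Let $r\ge3$ and let Assumption 4 hold. Fix the measurement distributions. If $T\ge r+2$, then for almost all values of the latent probabilities, the $F_{kt}$ with $1<t<T$ and the distribution of $(X_2,\dots,X_{T-1})$ are identified up to relabeling in each period. If $T\le r+1$, the measurement distributions are not identified in any period.*

When $G=1$, the first and last outcomes may be binary, whatever the number of states. Taking $r=T-2$ leaves a single restriction on the dynamics: the first state has no direct effect on the last.

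## Appendix

### A.1 Proofs

Unless stated otherwise we work over $\mathbb C$. A *general* point of an irreducible variety is one in a suitable nonempty Zariski-open subset. Such subsets are dense in the Euclidean topology. We use two standard facts about a dominant morphism: its image contains a Zariski-open set, and its differential is onto at a general point (Harris, 1992). Limits of subspaces are taken in Grassmannians, where the dimension of an intersection cannot fall in the limit.

Elements of $\mathcal X$ are called *cells*. The cell $y$ with its $m$th coordinate replaced by $k$ is $y^{m\to k}$. A tuple $\xi=(\xi_1,\dots,\xi_M)$ of $K\times K$ matrices acts on scalar or vector arrays by

$$(\xi q)(y)=\sum_m\sum_k\xi_m(y_m,k)\,q(y^{m\to k}).$$

This is the derivative of the action of $g$. Let $\mathcal O$ be the space of tuples with zero diagonals. Its dimension is $d=MK(K-1)$.

For $q\in Z^{\mathcal X}$ with smooth entries, let $T_q$ be the tangent space of $Z^{\mathcal X}$, and let $\mathcal N_q$ be a linear map with kernel $T_q$. Put $R_q=\mathcal N_q(\mathcal Oq)$. Since $Z$ is a cone, $\mathcal N_q(\xi q)=0$ for diagonal $\xi$.

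Finally, an *additive index* is an injective function on $\mathcal X$ of the form $t(y)=\sum_mt_m(y_m)$.

#### A.1.1 Three lemmas

**Lemma 1.** *Let $Z$ be an irreducible cone with $\dim R_q=d$ for some $q$. Suppose that, for a Zariski-dense set of $p\in Z^{\mathcal X}$, some non-monomial $g$ has $gp\in Z^{\mathcal X}$. Then there is an irreducible family of such triples $(p,g,q=gp)$, with constant zero patterns of $g$ and $g^{-1}$, with the following properties.*

*(a) Both $p$ and $q$ range over dense subsets of $Z^{\mathcal X}$.*

*(b) At a general member, $S=\mathcal N_q(gT_p)$ satisfies $S\subset R_q$ and $\dim S\le|g|-MK$, where $|g|$ counts the nonzero entries of $g_1,\dots,g_M$.*

*(c) If $S=R_q$ at a general member, then $g$ ranges over a dense subset of $\Gamma=\mathrm{GL}_K^M$.*

*The same statements hold for the reversed family $(q,g^{-1},p)$.*

*Proof.* Partition the triples by the zero patterns of $g$ and $g^{-1}$. Some irreducible component of some part dominates $Z^{\mathcal X}$ through $p$. Take it as the family. It is invariant under left multiplication of $g$ by invertible diagonal tuples, because these form a connected group.

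Let $Q$ be the closure of the set of its $q$'s. Then $Q$ is invariant under the same group, which has dimension $MK$, so $\dim\Gamma Q\le\dim Q+d$. On the other hand, the closure of $\Gamma Q$ contains $\Gamma Z^{\mathcal X}$. The latter has dimension at least $\dim Z^{\mathcal X}+d$, since $\dim R_q=d$ at some point. Hence $Q=Z^{\mathcal X}$. This proves (a) and shows that the construction also applies to the reversed family.

At a general member, every $\dot p\in T_p$ lifts to a tangent vector $(\dot p,\dot g,\dot q)$ of the family. With $\xi_m=\dot g_mg_m^{-1}$, we have

$$g\dot p+\xi q=\dot q\in T_q.$$

So $S=\mathcal N_q(\Xi q)$, where $\Xi$ is the space of tuples $\xi$ arising from tangent vectors. This space contains the diagonal tuples. These are exactly the kernel of $\xi\mapsto\mathcal N_q(\xi q)$, because $\dim R_q=d$ at general $q$. Thus $S\subset R_q$ and $\dim S=\dim\Xi-MK$.

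Since $\dot g$ vanishes wherever $g$ does, $\dim\Xi\le|g|$, which gives (b). If $S=R_q$, then $\Xi$ contains all tuples, which gives (c). ∎

Now let $Z=\{f=0\}$, with $f$ irreducible and homogeneous of degree at least two. Let $\nu_y$ be any nonzero multiple of $\nabla f(q(y))$, and take $\mathcal N_q(a)(y)=\nu_y'a(y)$. Define the space of functions on cells

$$H_q=\{y\mapsto\nu_y'v:\ v\in\mathbb C^n\}.$$

**Lemma 2.** *Let $w$ be a scalar array with $\dim\mathcal Ow=d$, and let $t$ be an additive index. Every nonempty Zariski-open subset of $Z^{\mathcal X}$ contains a sequence $q_i$ such that, with suitably scaled normals, $R_{q_i}\to\mathcal Ow$ and $H_{q_i}$ contains three functions converging to $1,t,t^2$.*

*Proof.* At some smooth point, the Hessian of $f$ does not vanish on the tangent space. Otherwise the tangent hyperplane would be locally constant and $Z$ would be linear. Take an analytic arc $\zeta(s)$ in $Z$ through this point, in a direction where the Hessian is nonzero, and let $\nu(s)=\nabla f(\zeta(s))$. Since $\nu(s)$ annihilates $\zeta(s)$ and $\dot\zeta(s)$,

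$$\nu(s)'\zeta(\tilde s)=(\tilde s-s)^2\kappa(s,\tilde s),\qquad\kappa(0,0)\ne0,$$

with $\kappa$ analytic. The matrix of products $\nu^{(i)}(0)'\zeta^{(j)}(0)$, $0\le i,j\le2$, is zero for $i+j<2$ and nonzero for $i+j=2$. It is therefore invertible. Hence there are vectors $v_0,v_1,v_2$ with $\nu(s)'v_j=s^j+O(s^3)$.

Suppose first that $w$ has no zero entry. Put $q(y)=w(y)\zeta(\varepsilon t(y))$ and $\nu_y=\nu(\varepsilon t(y))$. Then $\varepsilon^{-j}\nu_y'v_j\to t(y)^j$ as $\varepsilon\to0$. Moreover,

$$\varepsilon^{-2}\mathcal N_q(\xi q)(y)=\sum_m\sum_k\tilde\xi_m(y_m,k)\,\kappa\big(\varepsilon t(y),\varepsilon t(y^{m\to k})\big)\,w(y^{m\to k}),\tag{A.1}$$

where $\tilde\xi_m(j,k)=\xi_m(j,k)(t_m(k)-t_m(j))^2$. The map $\xi\mapsto\tilde\xi$ is a bijection of $\mathcal O$. So $R_q$ extends analytically in $(w,\varepsilon)$ to $\varepsilon=0$, where it equals $\mathcal Ow$.

Small perturbations of $w$ remove any zero entries, and small perturbations of $q$ put it in the given open set. A diagonal sequence completes the proof. ∎

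**Lemma 3.** *Let $k\in\{2,3\}$, and let $c\in\mathbb C^K$ have at least $k$ nonzero entries. Let $H^0$ be a $k$-dimensional space of functions on $\mathcal X$, no nonzero member of which vanishes at $k$ cells. The linear map*

$$a\otimes h\ \mapsto\ c(y_1)\,a(y_2,\dots,y_M)\,h(y)$$

*is injective on $\mathbb C^{K^{M-1}}\otimes H^0$. Call its image $\mathcal E(c,H^0)$.*

*Suppose that $H^0_i\to\operatorname{span}(1,\dots,t^{k-1})$ for an additive index $t$, and let the $c_i$ be any such vectors. Along a subsequence, $\mathcal E(c_i,H_i^0)\to E\otimes\mathbb C^{K^{M-1}}$ for some $k$-dimensional $E\subset\mathbb C^K$.*

*Proof.* The map is a direct sum over the lines $\ell$ on which $y_2,\dots,y_M$ are fixed. On $\ell$ it sends $h$ to $c\,h|_\ell$, which is injective. Call the image $E_\ell\subset\mathbb C^K$.

Along the sequence, the Plücker coordinate of $E_\ell$ indexed by a $k$-set $I$ is

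$$(V_I+o(1))\prod_{j\in I}c_i(j),$$

where $V_I\ne0$ is the Vandermonde determinant of $(t_1(j))_{j\in I}$. It does not depend on $\ell$, because Vandermonde determinants are invariant under translation. All the $E_\ell$ therefore have the same limit along a convergent subsequence. ∎

#### A.1.2 Proof of Proposition 1

A general linear map to $\mathbb C^{\dim Z+1}$ sends $Z$ onto an irreducible hypersurface of the same degree (Harris, 1992, Lecture 18). This degree is at least two. The map commutes with the action of $g$, so we may assume that $Z=\{f=0\}$ as above.

Let $w^*$ be the indicator of the cells $(k,\dots,k)$. For $\xi\in\mathcal O$, the array $\xi w^*$ has entry $\xi_m(j,k)$ at the cell with $j$ in position $m$ and $k$ elsewhere. These cells are distinct because $M\ge3$. Hence $\dim\mathcal Ow^*=d$. By Lemma 2, for general $q$,

$$\dim R_q=d,\qquad\text{and any three of the }\nu_y\text{ are linearly independent.}\tag{A.2}$$

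In particular, $H_q$ contains spaces $H^0$ as in Lemma 3, for $k=2$ and $k=3$.

Suppose the proposition fails, and take a general member of the family in Lemma 1. Every general $q$ belongs to such a member. Write $R=R_q$. We have

$$S=\sum_x\gamma_xH_x\subset R,\qquad H_x=\{y\mapsto\nu_y'v:\ \nabla f(p(x))'v=0\}.$$

Each $H_x$ has codimension at most one in $H_q$.

Suppose that the $i$th column $c$ of some $g_m$ has at least $k$ nonzero entries, with $k\in\{2,3\}$. Renumber so that $m=1$. The columns of $g_2\otimes\cdots\otimes g_M$ form a basis, so Lemma 3 shows that

$$\sum_{x:\,x_1=i}\gamma_x(H_x\cap H^0)\ \subset\ S\cap\mathcal E(c,H^0)\quad\text{has dimension at least }(k-1)K^{M-1}.\tag{A.3}$$

As $g$ is not monomial, (A.3) always applies with $k=2$.

**Step 1: Reduction to three formats.** If all columns of $g$ have at most two nonzero entries, Lemma 1(b) and (A.3) give

$$K^{M-1}\le\dim S\le|g|-MK\le MK.\tag{A.4}$$

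Then $(M,K)$ is $(3,2)$, $(4,2)$ or $(3,3)$.

Otherwise $K\ge3$ and (A.3) applies with $k=3$. For $M\ge4$ this is impossible, since $2K^{M-1}>MK(K-1)=\dim R$.

For $M=3$, apply Lemma 2 with $w^*$, and then Lemma 3. We obtain a three-dimensional $E$ with

$$\dim\big(\mathcal Ow^*\cap(E\otimes\mathbb C^{K^2})\big)\ge2K^2.$$

The space $\mathcal Ow^*$ consists of all functions supported on cells with exactly two equal coordinates. It is invariant under multiplication by $s^{y_1}$. Letting $s\to0$ moves $E$ to a coordinate subspace and preserves the inequality. There are $3(K-1)$ such cells for each value of $y_1$, so $9(K-1)\ge2K^2$. This forces $K=3$.

Only the three formats listed above remain. For them, let $R^\perp$ be the annihilator of $R$. For $\lambda\in R^\perp$, the inclusion $S\subset R$ gives

$$\sum_y\lambda(y)\gamma_x(y)\,\nu_y=\tilde\lambda(x)\,\nabla f(p(x))\quad\text{for all }x,\tag{A.5}$$

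where the scalars $\tilde\lambda(x)$ are linear in $\lambda$. We will use the following consequence.

(∗) *If $g$ has no zero entries, no nonzero $\lambda\in R^\perp$ is supported on a slice $\{y_M=k\}$.*

Indeed, for such a $\lambda$, the left side of (A.5) is $g_M(k,x_M)$ times a vector that does not depend on $x_M$. This vector is nonzero for some $(x_1,\dots,x_{M-1})$, because $g$ is invertible. Two gradients $\nabla f(p(x))$ would then be proportional, contrary to (A.2) applied to $p$.

**Step 2: The format $(4,2)$.** Here (A.3) gives $\dim S\ge8=d$. So $S=R$, and $g$ has no zero entries by Lemma 1(c).

The space $R^\perp$ has dimension 8. Imposing $\tilde\lambda(1,1,x_3,x_4)=0$ for all $(x_3,x_4)$ leaves a subspace of dimension at least 4. Since $g_3$ and $g_4$ are invertible, its members satisfy

$$\sum_{y_1,y_2}\lambda(y)\,g_1(y_1,1)\,g_2(y_2,1)\,\nu_y=0\quad\text{for each }(y_3,y_4).$$

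By (A.2), each of these four separate systems has a solution space of dimension at most one. Each therefore has a nonzero solution, and that solution, extended by zero, belongs to $R^\perp$. This contradicts (∗).

**Step 3: The format $(3,3)$.** We first arrange that some column has three nonzero entries. If none does, (A.4) shows that all columns have exactly two. A unit vector can then be a combination of two columns of $g_1$ only if they have the same support. At most one support is repeated, and it contains only two indices. So some unit vector requires all three columns, which means that $g_1^{-1}$ has a column without zeros. We then pass to the reversed family.

Now (A.3) gives $\dim S\ge18=d$. Hence $g$ is general and, for a suitable $i$,

$$R=S=\sum_{x:\,x_1=i}\gamma_xH_x.\tag{A.6}$$

Let $h$ be the dimension of the span of the gradients of $f$ on $Z$. By (A.2), $h\ge3$.

*Case $h\ge4$.* Fix a four-dimensional $V_0\subset\mathbb C^n$ whose dual is spanned by the restrictions of these gradients. Fix $y_3$. For $j=1,2,3$, let $b_j\in V_0\setminus\{0\}$ be annihilated by the three normals $\nu_y$ with $y_2=j$.

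For general $q$ the $b_j$ are linearly independent. This is an open condition, and it holds when the three triples of normals are different triples drawn from four gradients that are independent on $V_0$.

The ratios $\rho_j=g_2(j,2)/g_2(j,1)$ are distinct, because $g$ is general. Suppose that $v,\tilde v\in V_0$ satisfy $\nu_y'\tilde v=\rho_{y_2}\nu_y'v$ on the slice. Then $\tilde v-\rho_jv\in\mathbb Cb_j$ for each $j$. These three vectors satisfy a linear relation with nonzero coefficients, so they all vanish, and $v=\tilde v=0$. It follows that

$$\sum_{y_1,y_2}\lambda(y)\,g_1(y_1,1)\,g_2(y_2,x_2)\,\nu_y=0,\qquad x_2=1,2,\tag{A.7}$$

imposes at least eight independent conditions on the nine entries of the slice.

Now $\dim R^\perp=9$. The six conditions $\tilde\lambda(1,x_2,x_3)=0$, for $x_2\le2$, leave a subspace of dimension at least 3. Its members satisfy (A.7) on each of the three slices. As in Step 2, this contradicts (∗).

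*Case $h=3$.* A directional derivative of $f$ that vanishes on $Z$ is divisible by $f$, and hence is zero. So $f$ depends on three linear coordinates only, and the tangent hyperplanes of $Z$ form a one-dimensional family.

Rescale the entries of $q$ by 27 arbitrary weights, keeping the normals $\nu_y$ fixed. By (A.6), for general weights, $R$ is determined by seven columns of $g$ up to scale and by nine tangent hyperplanes. It thus varies in a family of dimension at most $14+9=23$.

We show that the map from weights to $R$ has rank 26 at general $q$, which is a contradiction. By (A.1) and semicontinuity of rank, it suffices to prove this for $w\mapsto\mathcal Ow$. The kernel of the differential of this map is $\{\dot w:\mathcal O\dot w\subset\mathcal Ow\}$. We show that it equals $\mathbb Cw$ for general $w$.

Let $w_1,w_2,w_3$ be the matrix slices of $w$ in the third direction. We claim that, if $\xi\in\mathcal O$ and the first two slices of $\xi w$ vanish, then only the last row of $\xi_3$ can be nonzero. The claim is an open condition, so we may take $(w_1,w_2,w_3)=(I,B,C)$ with $B$ and $C$ general. The two equations are

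$$\xi_1+\xi_2'+\xi_3(1,2)B+\xi_3(1,3)C=0,\qquad \xi_1B+B\xi_2'+\xi_3(2,1)I+\xi_3(2,3)C=0.$$

The diagonal of the first gives $\xi_3(1,2)=\xi_3(1,3)=0$, and so $\xi_2'=-\xi_1$. Taking traces of the second against $I$ and $B$ gives $\xi_3(2,1)=\xi_3(2,3)=0$. Then $\xi_1$ commutes with $B$ and lies in the span of $I,B,B^2$. These matrices have linearly independent diagonals, so $\xi_1=\xi_2=0$. This proves the claim.

By symmetry, for general $w$ and in every direction, a member of $\mathcal Ow$ supported on one slice is a combination of the other two slices of $w$. Suppose $\mathcal O\dot w\subset\mathcal Ow$. Applying tuples with a single nonzero entry gives $\dot w_k\in\operatorname{span}(w_k,w_l)$ for both $l\ne k$. Thus $\dot w_k\in\mathbb Cw_k$. This holds in every direction, so $\dot w/w$ is constant, as required.

**Step 4: The format $(3,2)$.** Renumber so that $g_3$ has a column $c$ without zeros. Let $\lambda^1,\lambda^2$ be a basis of $R^\perp$. For $u_1,u_2,u_3\in\mathbb C^2$, define

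$$n^j(u)=\sum_y\lambda^j(y)\,u_1(y_1)u_2(y_2)u_3(y_3)\,\nu_y,\qquad P(u)=n^1(u)\wedge n^2(u).$$

By (A.5), $P(u)=0$ whenever each $u_m$ is a column of $g_m$. Since $P$ is quadratic in each argument, it is a trilinear function of the symmetric matrices $u_mu_m'$.

Symmetric $2\times2$ matrices form a three-dimensional space. For $m=1,2$, the plane spanned by the two matrices $u_mu_m'$, with $u_m$ a column of $g_m$, therefore contains a nonzero diagonal matrix $\operatorname{diag}(d_m)$. Evaluating $P$ at $(\operatorname{diag}d_1,\operatorname{diag}d_2,cc')$ gives

$$\sum_{j,k}d_1(j)\,d_2(k)\,\Delta_{jk}\ \nu_{jk1}\wedge\nu_{jk2}=0,\qquad \Delta_{jk}=\lambda^1_{jk1}\lambda^2_{jk2}-\lambda^1_{jk2}\lambda^2_{jk1}.\tag{A.8}$$

For general $w$, all four determinants $\Delta_{jk}$ computed from $(\mathcal Ow)^\perp$ are nonzero. By symmetry it suffices to check one. If $w$ is the indicator of $\{111,221,222\}$, then $(\mathcal Ow)^\perp$ is given by

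$$\lambda_{211}=\lambda_{121}=\lambda_{122}=\lambda_{212}=\lambda_{221}=0,\qquad\lambda_{222}=-\lambda_{112}.$$

So $\dim\mathcal Ow=6$ and $\Delta_{11}\ne0$.

Apply Lemma 2 with a general $w$, and with an additive index for which $s_{jk}=t_1(j)+t_2(k)$ takes the values $s_{11}=0$, $s_{21}=a$, $s_{12}=b$, $s_{22}=a+b$. Normalize $d_1,d_2$ to unit length and pass to a limit in (A.8), after applying the linear maps that send $\nu_y$ to approximations of $(1,t,t^2)$. We have

$$(1,t,t^2)\wedge(1,\tilde t,\tilde t^2)=(\tilde t-t)\,(1,\ t+\tilde t,\ t\tilde t).$$

Hence the nonzero array $\omega_{jk}=d_1(j)d_2(k)\Delta_{jk}$ annihilates $1$, $s$ and $s^2$. Its entries are then proportional to the divided-difference weights $1/\prod_{(j',k')\ne(j,k)}(s_{jk}-s_{j'k'})$. Consequently

$$\frac{\Delta_{11}\Delta_{22}}{\Delta_{12}\Delta_{21}}=\frac{\omega_{11}\omega_{22}}{\omega_{12}\omega_{21}}=\frac{(a-b)^2}{(a+b)^2}.$$

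The left side depends on $w$ only, while $a$ and $b$ may be varied freely. This contradiction completes the proof. ∎

#### A.1.3 Proof of Theorem 1

*Part 1.* Let $Z$ be the complex Zariski closure of the multiples of points of $\mathcal Z$. It is an irreducible cone. Its real points with first coordinate one are exactly $\mathcal Z$, so it is not linear.

The multiples of the arrays $p(x)=\pi(x)z(x)$ are Zariski dense in $Z^{\mathcal X}$, and the conclusion of Proposition 1 is invariant to the scale of $p$. That conclusion therefore holds for generic $(\pi,z)$. Generically, all matrices $\Pi_{lm}$ are also invertible.

Consider an observationally equivalent structure, marked by tildes. Fix $l\ne m$. As $\psi$ ranges over bounded functions, the signed measures $\mathbb E[\psi(Y_l)\mathbf 1\{Y_m\in\cdot\}]$ fill the span of the $F_{km}$, by Assumption 2 and invertibility of $\Pi_{lm}$. They also lie in the span of the $\tilde F_{km}$. So the two spans coincide, and

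$$F_{km}=\sum_jg_m(j,k)\,\tilde F_{jm}$$

for an invertible $g_m$ whose columns sum to one.

Products of linearly independent measures are linearly independent. Comparing the two expansions of $\mathbb E[\Phi(W)\mathbf 1\{Y\in\cdot\}]$ thus gives $gp=\tilde p\in Z^{\mathcal X}$. By Proposition 1, each $g_m$ is monomial, and hence is a permutation matrix. The same comparison with any bounded function of $W$ identifies the distribution of $(X,W)$.

*Part 2.* Fix $m$. Let $A$ be a column-stochastic matrix that is close to, but different from, the identity. Set $\tilde F_{jm}=\sum_kA(k,j)F_{km}$, and apply $A^{-1}$ to the $m$th index of $\Pr(X=x,W=w)$. The result is a positive probability distribution, and the distribution of $(Y,W)$ is unchanged. Each new conditional moment vector is an affine combination of the old ones, so it lies in $\mathcal Z$. ∎

#### A.1.4 Proof of Theorem 2

*Part 1.* By the argument of A.1.3, it suffices to prove the conclusion of Proposition 1 for $M=2$, with $Z$ the matrices of rank at most one. After transposing and merging categories, we may take $3\times2$ matrices.

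Write $q(y)=A(y)\,(1,t(y))$, where $A(y)$ is the column vector $(A_1(y),A_2(y),A_3(y))'$. For an array of matrices with columns $a(y)$ and $b(y)$, put $c=b-ta$. Where $A_1\ne0$, we may take

$$\mathcal N_q(a,b)=\big(c_2-c_1A_2/A_1,\ \ c_3-c_1A_3/A_1\big).$$

Regard functions on cells as $K\times K$ matrices. Define $q^*$ by an additive index $t$, together with $A_1\equiv1$, $A_2=I$ and $A_3=\Lambda=\operatorname{diag}(\delta_1,\dots,\delta_K)$, where the $\delta_j$ are distinct.

Given $\xi\in\mathcal O$, let $\eta_m$ have off-diagonal entries $\xi_m(j,k)(t_m(k)-t_m(j))$ and zero row sums. Substitution gives

$$\mathcal N_{q^*}(\xi q^*)=(\eta_1+\eta_2',\ \ \eta_1\Lambda+\Lambda\eta_2').$$

If this equals $(0,B)$, then $\eta=\eta_1$ has zero row sums and zero column sums, and $B=\eta\Lambda-\Lambda\eta$. For $B=0$ it follows that $\eta$ is diagonal, and hence zero. Thus $\dim R_{q^*}=d$.

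Nor can $B$ have rank one. Suppose that $B=uv'$, where $u$ and $v$ have nonempty supports $I_u$ and $I_v$. These are disjoint, because $B$ has zero diagonal. Off the diagonal, $\eta(j,k)=u_jv_k/(\delta_k-\delta_j)$.

For $j\in I_u$, the $j$th column sum gives $\eta(j,j)=0$. The $j$th row sum then gives $\sum_{k\in I_v}v_k/(\delta_k-\delta_j)=0$. Likewise, $\sum_{j\in I_u}u_j/(\delta_k-\delta_j)=0$ for $k\in I_v$. So the Cauchy matrix indexed by $I_u\times I_v$ has nonzero left and right kernels. This is impossible, since Cauchy matrices have full rank.

Now suppose that the conclusion fails, and apply Lemma 1. We may assume that the $i$th column $c^0$ of $g_1$ has two or more nonzero entries. Let $(1,\sigma(x))$ span the row space of $p(x)$. The array with entry $e_3(1,\sigma(x))$ at $x$, and zero elsewhere, lies in $T_p$. Lemma 1(b) therefore gives

$$\big(0,\ \gamma_x\cdot(\sigma(x)-t)\big)\in R_q.$$

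By Lemma 3 with $H^0=\operatorname{span}(1,t)$, the second components with $x_1=i$ span a $K$-dimensional subspace of $\mathcal E(c^0,H^0)$.

Let $q\to q^*$ through general points. By Lemma 3, $R_{q^*}$ contains $(0,B)$ for all $B$ in a $K$-dimensional subspace of $E\otimes\mathbb C^K$, with $\dim E=2$. In the projective space $\mathbb P^{2K-1}$, this subspace has dimension $K-1$ and the rank-one matrices form a variety of dimension $K$. They must intersect, which contradicts the preceding paragraph.

*Part 2.* We work over $\mathbb R$. Now $Z$ is the hypersurface $\det=0$, so $\xi\mapsto\mathcal N_q(\xi q)$ takes values in a space of dimension $K^2$. For $K\ge3$ it has a nonzero kernel in $\mathcal O$, since $2K(K-1)>K^2$.

For $K=2$, let $\beta$ be the symmetric bilinear form associated with the determinant. Put $u_k=\beta(q(1,k),q(2,k))$ and $v_j=\beta(q(j,1),q(j,2))$. The kernel equations are

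$$\xi_1(j,3-j)\,u_k+\xi_2(k,3-k)\,v_j=0.$$

They are solved by $\xi_1(j,3-j)=v_j$ and $\xi_2(k,3-k)=-u_k$, which is generically nonzero.

In both cases, the differential of $(g,q)\mapsto gq$ at $(I,p)$ has a kernel of dimension greater than $2K$. Its rank does not depend on $g$, and is locally constant at generic $p$. By the constant-rank theorem, the solutions of $gq=p$ near $(I,p)$ form a manifold of dimension greater than $2K$. Since $g$ determines $q$, there are solutions with non-diagonal $g$ arbitrarily close to the identity.

Normalize the columns of each $g_m$ to sum to one, absorbing the scales into $q$. Then $q$ and $\tilde F_{jm}=\sum_kg_m(k,j)F_{km}$ are positive. They define a different structure with the same observed distribution. ∎

#### A.1.5 Proof of Theorem 3

Take a window of periods $t,\dots,t+r+1$. Treat its $r$ middle states as the latent vector, and let $W=(Y_t,Y_{t+r+1})$. Assumptions 1 and 2 hold.

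By Assumption 4.3, there are vectors $\Psi_a$ and $\Psi_b$ of $G+1$ bounded functions, each beginning with the constant one, whose conditional means given $X_t$ and $X_{t+r+1}$, respectively, span $\mathbb R^{G+1}$. Put $\Phi(W)=\Psi_a(Y_t)\Psi_b(Y_{t+r+1})'$.

The two end outcomes are independent given $\Theta$ and the middle states $x$. So

$$z(x)=\sum_{\theta=1}^G\Pr(\Theta=\theta\mid x)\,\alpha_{\theta x}\beta_{\theta x}',$$

where $\alpha_{\theta x}$ and $\beta_{\theta x}$ are the conditional means of $\Psi_a$ and $\Psi_b$. Hence $\det z(x)=0$, under the true structure and under any competitor. This restriction is irreducible and not affine.

Every positive distribution of $(\Theta,X_t,\dots,X_{t+r+1})$ in which the end states are independent given the other variables arises in the model. Thus the probabilities of $(\theta,x)$, the $\alpha_{\theta x}$ and the $\beta_{\theta x}$ vary independently over open sets, subject to their normalizations. The rational map from the latent probabilities to $(\pi,z)$ therefore has Zariski-dense image. The preimage of the exceptional set in Theorem 1 is then a null set.

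The middle periods of the windows cover $2,\dots,T-1$. Their measurement distributions are thus identified, and linear independence gives the joint distribution of their states.

If $T\le r+1$, the distribution of the states given $\Theta$ is unrestricted. The perturbation in the proof of Theorem 1.2, applied to the distribution of $(X,\Theta)$, changes the measurement distributions of any chosen period. ∎

### A.2 Asymptotic theory

We prove Proposition 2. Take $(\pi,z)$ generic, so that the conclusion of Proposition 1 holds, $\pi$ is positive, all $z(x)$ are smooth points, and all $\Pi_{lm}$ are invertible. By (A.2), applied after projection to a hypersurface, we may also assume that $\xi p\in T_p$ implies that $\xi$ is diagonal.

**Consistency.** The unfolding of (3.1) in direction $m$ has rank $K$, and its column space is that of $C_m$. Any other exact solution therefore has $\tilde C_m=C_mg_m^{-1}$ and $\tilde p=gp$. The first rows of ones imply that the columns of $g_m$ sum to one. By Proposition 1, each $g_m$ is a permutation matrix. Compactness and continuity give consistency up to labels.

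**Rank of the Jacobian.** The parameter space is a manifold near the true value. Suppose that a tangent vector $(\dot C,\dot p)$ leaves (3.1) unchanged to first order. Project direction $m$ onto the orthogonal complement of the columns of $C_m$. The rank of the unfolding then gives $\dot C_m=C_m\xi_m$, and the normalization implies that the columns of $\xi_m$ sum to zero.

It follows that $\xi p+\dot p=0$, so $\xi$ is diagonal. The zero column sums give $\xi=0$, and then $\dot p=0$. The Jacobian thus has full column rank.

**Limit distribution.** In local coordinates, the first-order condition gives

$$\widehat\vartheta-\vartheta=(J'J)^{-1}J'(\widehat\mu-\mu)+o_p(N^{-1/2}),$$

where $\vartheta$ represents $(C,\pi,z)$, $\mu$ is the left side of (3.1), and $J$ is the Jacobian (Newey and McFadden, 1994). The estimators in (3.2) are smooth functions of $\widehat\vartheta$ and finitely many sample means. The central limit theorem and the delta method complete the proof. ∎
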